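\documentclass[12pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\large\bf Streaming without feedback under a per-slot energy limit:\\
The exact delay exponent of the infinite bandwidth AWGN channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bits arrive at rate $R$ and are streamed over the infinite bandwidth AWGN channel, without feedback and with a hard energy limit in each bit-slot. Sahai showed that repeated pulse position modulation attains the orthogonal-coding exponent with delay, and that this exponent is optimal from one quarter of the capacity $C_\infty$ upward. We prove that it is optimal at all lower rates too. In fact, for $R<C_\infty/4$ we determine the smallest bit-error probability at delay $d$ to within a constant factor. Its prefactor is $d^{-1/2}$, even among codes designed for that one delay. For $C_\infty/4<R<C_\infty$, we improve Sahai's error bound by the factor $d^{-\frac32\sqrt{C_\infty/R}}$ and show that no single encoder serving all delays has an error probability of smaller order. The optimal prefactor at $R=C_\infty/4$ is left open.
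\end{abstract}

\section{Introduction}

Reliability functions are usually known at high rates and unknown at low ones. The AWGN channel without a bandwidth limit is a classical exception, since orthogonal block codes have the best exponent at every rate. Sahai \cite{Sahai} gave a streaming version of these codes and showed that it attains the same exponent as a function of delay. His converse matches only at high rates. This leaves open whether a better streaming code exists at low rates. We show that, under the same energy constraint, no code can gain more than a constant factor there.

\subsection{Model and block-coding review}

The noise has intensity $N_0/2$, the power is $P$, and the capacity is $C_\infty=(P/N_0)\log_2e$. Independent fair bits $B_1,B_2,\ldots$ arrive every $\tau=1/R$ seconds, where $0<R<C_\infty$. Write $B^u=(B_1,\ldots,B_u)$, which is empty for $u\le0$.

There is no feedback. In slot $u$, the interval $[(u-1)\tau,u\tau]$, the encoder sends a waveform that depends on $B^u$ and has energy at most $E_b=P\tau$. This is the hard constraint used in \cite{Sahai}. Projecting onto a space that contains the $2^u$ possible waveforms and rescaling gives
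\begin{equation}\label{model}
Y_u=x_u(B^u)+Z_u,\qquad \|x_u(B^u)\|^2\le 2c,\qquad c=E_b/N_0,
\end{equation}
where the $Z_u$ are independent standard Gaussian vectors. All our results concern this model. We write $\phi$ for the standard Gaussian density in any dimension.

Put $r=\ln2$, so that $R/C_\infty=r/c$, and put $\rho=\sqrt{c/r}-1$. The exponent $E_{orth}(R)$ of orthogonal block codes \cite{Gallager}, measured per slot, is
\[
\alpha=\tau E_{orth}(R)=
\begin{cases}
c/2-r & \text{if } c\ge4r \quad (R\le C_\infty/4),\\
(\sqrt c-\sqrt r)^2=r\rho^2 & \text{if } r<c\le4r .
\end{cases}
\]
Wyner \cite{Wyner} proved that no block code has a larger exponent. For discrete memoryless channels (DMCs), the classical low-rate converse is the straight-line bound of Shannon, Gallager and Berlekamp \cite{SGB}. Polynomial prefactors for block codes on symmetric DMCs are studied in \cite{AW}.

\subsection{Non-block coding}

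A decoder with delay $d\tau$ estimates $B_i$ from $Y_1,\ldots,Y_{i+d}$. The bit can influence $n=d+1$ of these slots. For a given encoder and decoder, let
\[
\varepsilon(n)=\sup_{i\ge1}\Pr(\hat B_i\ne B_i\text{ at delay }(n-1)\tau).
\]
A \emph{fixed-delay} encoder may be designed for one value of $n$. An \emph{anytime} encoder serves all $n$ at once.

Viterbi \cite{Viterbi} studied orthogonal tree codes in terms of constraint length. In terms of delay, random tree codes on DMCs attain the random coding exponent \cite{Forney}. The converses with delay descend from Pinsker's argument \cite{Pinsker}; see \cite{SahaiDelay,PS} for general DMCs and \cite{LTK} for moderate deviations. They are of sphere-packing type. For the present channel, \cite{Sahai} proves $\varepsilon(n)\le Ke^{-\alpha n}$ for an explicit anytime code and bounds the exponent of any code by $(\sqrt c-\sqrt r)^2$. These exponents differ for all $R<C_\infty/4$, by a factor approaching two as $R/C_\infty\to0$. To our knowledge this gap has not been closed. Block converses do not close it directly, because the bits have different deadlines.

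Our results are expressed through
\begin{equation}\label{f}
f(n)=
\begin{cases}
n^{-1/2}\,e^{-\alpha n} & \text{if } R\le C_\infty/4,\\
n^{-3(1+\rho)/2}\,e^{-\alpha n} & \text{if } C_\infty/4<R<C_\infty .
\end{cases}
\end{equation}
Unless stated otherwise, $K$ and $\kappa$ are positive constants that depend only on $c$ and may change from line to line.
\begin{itemize}
\item Sahai's code and decoder satisfy $\varepsilon(n)\le Kf(n)$ for every $n$ (Theorem~\ref{thm:ach}).
\item For $R<C_\infty/4$, every code satisfies $\varepsilon(n)\ge\kappa f(n)$, including fixed-delay codes (Theorem~\ref{thm:low}). This is the main result.
\item For $C_\infty/4<R<C_\infty$, no anytime code has $\varepsilon(n)=o(f(n))$ (Theorem~\ref{thm:high}).
\end{itemize}
The low-rate proofs are elementary. The high-rate proofs use four published estimates, stated in Section~\ref{sec:walk}.

\section{The semi-orthogonal code}

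\subsection{Repeated pulse position modulation}

The code of \cite{Sahai} splits slot $u$ into $2^u$ sub-slots and puts all of $E_b$ into the one labeled $B^u$. Thus $x_u(b^u)=\sqrt{2c}\,e_{b^u}$ for an orthonormal family indexed by the nodes of the binary tree. At the end of each slot, the maximum-likelihood (ML) decoder finds the most likely path through the tree and reads its estimates from that path.

Let $s=\sqrt{r/c}=1/(1+\rho)$. For any signal $x$ with $\|x\|^2=2c$ and any output $y$, define the \emph{score} $\xi=s\ip{x}{y}-2r$. The ML path is the one with the largest total score. Direct calculation gives
\begin{equation}\label{lr}
\frac{\phi(y-sx)}{\phi(y)}=2e^{\xi},\qquad
\frac{\phi(y-x)}{\phi(y-sx)}=e^{\rho\xi-r\rho^2}.
\end{equation}
When the output is $sx+Z$, the score is $\mathcal N(0,2r)$. In the semi-orthogonal code, given the bits, the scores of all nodes are independent. Those off the transmitted path are $\mathcal N(-2r,2r)$.

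\subsection{False paths as a branching random walk}\label{sec:walk}

Each false subtree therefore carries a branching random walk. (Merhav \cite{Merhav} used the related directed polymer model to analyze tree source codes.) Let $M_m$ be the largest path sum at depth $m\ge1$ in a binary tree with independent $\mathcal N(-2r,2r)$ edge weights. These weights satisfy $2\E e^\xi=1$ and $\E\,\xi e^\xi=0$, which is called the boundary case. For all $z\ge0$,
\begin{align}
\Pr(M_m+\tfrac32\ln m> z)&\le K(1+z)e^{-z},\label{up}\\
\Pr(M_m+\tfrac32\ln m<-z)&\le Ke^{-\kappa z}.\label{down}
\end{align}
After a change of sign, these are \cite[Corollary 3.5]{Aidekon} and \cite[Theorem 3]{ABR}.

Next let $S_0=0,S_1,\ldots$ be a random walk with $\mathcal N(0,2r)$ steps. For $n\ge1$, $a\ge0$ and $-2\ln n\le\ell\le0$,
\begin{gather}
\Pr(S_j\le a+j^{1/4}\text{ for all }j\le n)\le K(1+a)n^{-1/2},\label{ballot}\\
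\Pr\Big(\max_{j\le n}S_j\le0,\ \max_{n/2\le j\le n}S_j\le\ell,\ S_n\ge\ell-1\Big)\ge\kappa_1n^{-3/2},\label{exc}
\end{gather}
where $\kappa_1>0$ is an absolute constant. These are \cite[(3.4)]{Mallein} and \cite[(2.10)]{Aidekon}. We need a standard consequence of \eqref{ballot}; compare \cite[Lemma 3.1]{Mallein}.

\begin{lemma}\label{lem:three}
Let $n\ge1$ and $a,b\ge0$, and fix an interval of length one. The probability that $S_n$ lies in this interval and that
\[
S_j\le a+j^{1/4}\quad\text{and}\quad S_{n-j}-S_n\le b+j^{1/4}\qquad\text{for all }1\le j\le n/4
\]
is at most $K(1+a)(1+b)n^{-3/2}$.
\end{lemma}
{\em Proof:} The two families of constraints involve the first and the last $\lfloor n/4\rfloor$ steps, so they are independent. By \eqref{ballot} their joint probability is at most $K(1+a)(1+b)/n$. The sum of the remaining steps has density at most $Kn^{-1/2}$. \hfill$\Box$

\section{Analysis of achievable $P_e$ with delay}

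As in \cite{Sahai}, we first let a genie supply the earlier bits, and then remove it.

\subsection{Suffix-error analysis}

Let $P_g(n)$ be the probability that the best path with the correct prefix $B^{i-1}$ is wrong at position $i$ after slot $i+n-1$. It depends neither on $i$ nor on the transmitted bits, so take $i=1$.

There are $2^{n-1}$ paths with the wrong first bit, each at squared distance $4cn$ from the true one. The union bound gives
\begin{equation}\label{union}
P_g(n)\le2^{n-1}\Pr(\mathcal N(0,1)\ge\sqrt{cn})\le\frac{e^{-(c/2-r)n}}{2\sqrt{2\pi cn}}.
\end{equation}
This is at most $Kf(n)$ when $c\ge4r$.

Now let $r<c<4r$, so that $0<\rho<1$. Here we use the fact that an erroneous path must beat \emph{every} path with the correct first bit.

Let $S_j$ be the total score of the true path after $j$ slots. For $0\le j<n$, let $X_j$ be the best score collected in slots $j+1,\ldots,n$ by a path that first leaves the true one at position $j+1$. The $X_j$ are independent of each other and of $S$. The maximum of two independent copies of $X_j$ is distributed as $M_{n-j}$. Hence
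\[
\zeta_j=X_j+\tfrac32\ln(n-j)
\]
obeys the tail bounds \eqref{up} and \eqref{down}, with new constants.

An error requires $U:=X_0-S_n\ge0$ and $S_j+X_j\le X_0$ for $1\le j<n$. Apply the second identity in \eqref{lr} along the true path. This makes $S$ a walk with $\mathcal N(0,2r)$ steps, leaves the $X_j$ unchanged, and gives
\begin{equation}\label{tilt}
P_g(n)=e^{-\alpha n}\,\E[e^{\rho S_n};\text{error}]
=e^{-\alpha n}n^{-3\rho/2}\,\E[e^{\rho\zeta_0-\rho U};\text{error}].
\end{equation}

Let $A$ be the least nonnegative number such that
\[
\max\{-\zeta_j,\ \tfrac32\ln j-\zeta_{n-j}\}\le A+j^{1/4}\qquad(1\le j\le n/4).
\]
It is independent of $\zeta_0$. By \eqref{down} and a union bound over $j$, $\Pr(A>z)\le Ke^{-\kappa z}$. On the error event, for $1\le j\le n/4$,
\begin{align*}
S_j&\le X_0-X_j\le\zeta_0-\zeta_j\le\zeta_0^++A+j^{1/4},\\
S_{n-j}-S_n&\le U-X_{n-j}\le U+A+j^{1/4}.
\end{align*}
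Condition on all the $X_j$, split according to $U\in[l,l+1)$, and apply Lemma~\ref{lem:three}. The last expectation in \eqref{tilt} is then at most
\[
Kn^{-3/2}\;\E[(1+\zeta_0^+)e^{\rho\zeta_0}]\;\E[(1+A)^2]\;\sum_{l\ge0}(2+l)e^{-\rho l}.
\]
The first expectation is bounded uniformly in $n$ by \eqref{up}, since $\rho<1$. The sum converges since $\rho>0$. So $P_g(n)\le Kf(n)$ in this range too.

\subsection{Removing the genie}

Suppose that the ML path after slot $i+n-1$ is wrong at position $i$. Let $j\le i$ be its first wrong position. It is then also the best path with prefix $B^{j-1}$, so the genie-aided decoder errs on bit $j$ after seeing $n+i-j$ slots. The error probability is therefore at most
\[
\sum_{m\ge n}P_g(m)\le K\sum_{m\ge n}f(m)\le\frac{Kf(n)}{1-e^{-\alpha}}.
\]
This proves the following strengthening of \cite[Theorem III.1]{Sahai}.

\begin{theorem}\label{thm:ach}
For every $0<R<C_\infty$ there is a constant $K$, depending only on $E_b/N_0$, such that repeated pulse position modulation with ML decoding satisfies
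\[
\Pr(\hat B_i\ne B_i\text{ at delay }d\tau)\le Kf(d+1)
\]
for every transmitted stream, every $i\ge1$ and every $d\ge0$.
\end{theorem}

\section{Upper bounds on reliability with delay}

We now consider an arbitrary encoder obeying \eqref{model}. Following \cite{Pinsker,SahaiDelay}, give the decoder of $B_i$ the bits $B^{i-1}$. Given those bits, the outputs before slot $i$ are independent of all later bits and outputs. The optimal genie-aided decoder therefore has the form
\[
\psi_{i,n}(B^{i-1},Y_i,\ldots,Y_{i+n-1}).
\]
Let $\varepsilon^*(n)$ be the supremum over $i$ of its error probability. Then $\varepsilon^*(n)\le\varepsilon(n)$, and $\varepsilon^*$ is nonincreasing.

\subsection{The known bound}

For completeness we recall the argument of \cite{Sahai}. Attenuate the input by a factor $0<\sigma<s$, so that each slot carries at most $\sigma^2c<r$ nats. The chain rule gives
\[
\sum_{i\le m}H(B_i\mid B^{i-1},Y^{m+n-1})\ge mr-(m+n-1)\sigma^2c .
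\]
Take $m$ large. By Fano's inequality, some $\psi_{i,n}$ errs on the attenuated channel with probability at least $p_0>0$, where $p_0$ depends only on $c$ and $\sigma$.

Consider the likelihood ratio of the true channel to the attenuated one over the $n$ slots used by this decoder. By Chebyshev's inequality it exceeds $\exp(-(1-\sigma)^2cn-K_\sigma\sqrt n)$ with attenuated-channel probability at least $1-p_0/2$. Hence
\begin{equation}\label{sp}
\varepsilon(n)\ge\tfrac{p_0}2\exp\big(-(1-\sigma)^2cn-K_\sigma\sqrt n\big).
\end{equation}
Letting $\sigma\uparrow s$ bounds the exponent by $(\sqrt c-\sqrt r)^2$.

\subsection{Low rates}

Assume $c>4r$ and fix $n$. The argument has the two phases of the straight-line bound \cite{SGB}. First the signal is attenuated by one half, and we draw two candidate streams from the posterior. Then the noise holds the output midway between their signals until the first bit on which they differ falls due.

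The difficulty is that some candidates may still be indistinguishable at that deadline, so their error events overlap. The resulting loss is measured by the receiver's remaining uncertainty, which we call the \emph{backlog}. An arbitrary code need not keep it small. However, a backlog at the start of the second phase gives a corresponding gain. We start where the backlog is nearly extremal, so that the gain pays for the loss.

Set $\delta=(c/4-r)/4>0$, and fix $0<\eta\le1/2$ with
\begin{equation}\label{eta}
4\eta r\Big(2+\frac{c}{2\delta}\Big)\le\delta .
\end{equation}

\medskip\noindent
{\em 1) Choose the starting time.}
Let $\HH$ be the joint law of the bits and the half-amplitude outputs $V_u=\frac12x_u(B^u)+Z_u$. Define the backlog at time $m\ge1$ by
\[
h_m(b,v)=-\ln\HH(B^m=b^m\mid B^{m-n}=b^{m-n},\,V^m=v^m),
\]
and abbreviate $h_m=h_m(B,V)$. By Bayes' rule, $h_m(b,v)$ is the logarithm of a sum of exponentials of affine functions of $v$. It is therefore convex in $v$.

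The posterior has at most $2^n$ atoms, so $\HH(h_m\ge z)\le2^ne^{-z}$. Thus
\[
\Lambda=\sup_{m\ge1,\ z\ge0}e^{\eta z}\,\HH(h_m\ge z)
\]
lies in $[1,2^n]$. Choose $t\ge1$ and $\beta\ge0$ with $e^{\eta\beta}\HH(h_t\ge\beta)\ge\Lambda/2$. Put $\mathcal A=\{h_t\ge\beta\}$ and $\lambda=-\ln\HH(\mathcal A)$. This choice gives
\begin{gather}
\lambda\le\eta\beta+r,\label{lam}\\
\HH(h_m\ge\beta+z\mid\mathcal A)\le2e^{-\eta z}\qquad\text{for all }m\ge1,\ z\ge0.\label{tail}
\end{gather}

\medskip\noindent
{\em 2) Draw two streams.}
Draw $W=(B^{t-n},V^t)$ from $\HH(\cdot\mid\mathcal A)$. Then draw infinite streams $B$ and $B'$ independently from $\HH(B\in\cdot\mid W,\mathcal A)$. From here on, $\E$ and $\Pr$ refer to this experiment. Each of $(W,B)$ and $(W,B')$ has the law $\HH(\cdot\mid\mathcal A)$. All bits after position $t$ are fair and independent of everything else.

Let $\nu=\HH(\mathcal A\mid W)$, and let $\pi(\cdot\mid W)$ be the conditional law of the first $t$ bits of either stream. By the definition of $\mathcal A$,
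\begin{equation}\label{pi}
\pi(\cdot\mid W)\le e^{-\beta}/\nu,\qquad \E[1/\nu]\le e^{\lambda},\qquad \E\ln\nu\ge-\lambda ,
\end{equation}
where the last bound is Jensen's inequality.

Let $I$ be the first position at which the streams differ. It is almost surely finite, and $I>t-n$. Define
\[
T=I+n-1,\quad J=\max(I,t+1),\quad k=(t+1-I)^+,\quad k'=(I-t-1)^+ .
\]
The deadline for bit $I$ is $T\ge t$. Its window consists of $k$ slots up to time $t$, and the $n-k$ slots $J,\ldots,T$. Since $\Pr(k'\ge m)\le2^{-m}$, we have $\E k'\le1$.

Given $W$ and $B$, at most $2^m$ values of $B'^t$ lead to $k\le m$. So \eqref{pi} gives $\Pr(k\le m)\le2^me^{\lambda-\beta}$, and hence $\E\,4^{-k}\le2e^{\lambda-\beta}$. By Jensen's inequality, $\beta\le2r\,\E k+r+\lambda$. Substituting in \eqref{lam} and using $\eta\le1/2$ yields
\begin{equation}\label{lamk}
\lambda\le4\eta r\,\E k+3r .
\end{equation}

\medskip\noindent
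{\em 3) Bound the distance between their signals.}
This is a Plotkin-type bound with a random deadline. Write $x_u=x_u(B^u)$ and $x'_u=x_u(B'^u)$, and let $D=(x_u-x'_u)_{u=J}^T$.

The event $\{T\ge u\}$ is exactly $\{B^{u-n}=B'^{u-n}\}$. The streams are independent and identically distributed given $W$, so
\[
\E[\one\{T\ge u\}\ip{x_u}{x'_u}\mid W]
=\sum_{b}\big\|\E[\one\{B^{u-n}=b\}\,x_u\mid W]\big\|^2\ge0 .
\]
Sum this over $u>t$, which is allowed since $\E T<\infty$. The $k'$ slots with $t<u<J$ contribute at most $2c$ each. Therefore $\E\sum_{u=J}^T\ip{x_u}{x'_u}\ge-2c$, and
\begin{equation}\label{plotkin}
\tfrac18\,\E\|D\|^2\le\tfrac c2\,(n-\E k)+\tfrac c2 .
\end{equation}

\medskip\noindent
{\em 4) Generate an ambiguous output.}
For $u\le t$, let $Y_u=V_u$. For $t<u<J$, where $x_u=x'_u$, let $Y_u$ be $\frac12x_u$ plus fresh standard noise. Finally, let
\[
Y_u=\tfrac12(x_u+x'_u)+N_u\qquad(J\le u\le T).
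\]
Given everything drawn so far, $N$ is a centered Gaussian vector. Its covariance is $1/n$ in the direction of $D$ and the identity on the orthogonal complement. If $D=0$, it is standard. Call its density $\phi_D$. Since $\|D\|^2\le8cn$,
\begin{equation}\label{pin}
\phi/\phi_D\ge n^{-1/2},\qquad \E|\ip{D}{N}|\le\sqrt{8c}.
\end{equation}

The law of $(I,B^T,B'^T,Y^T)$ is unchanged when the two streams are exchanged. Its density is
\[
q=e^{\lambda}\,\one_{\mathcal A}\,2^{-t}\,\pi(B'^t\mid W)\,4^{-(T-t)}\,\phi_D(N)\prod_{u<J}\phi(Y_u-\tfrac12x_u).
\]

\medskip\noindent
{\em 5) Compare with the true channel.}
Define $V'_u=Y_u$ for $u<J$ and $V'_u=Y_u-\frac12x_u$ for $J\le u\le T$. Note that $V'$ is a function of $(I,B^T,Y^T)$ alone. Let
\[
w_i=e^{-\delta|i-t-1|}\Big/\sum_{m\in\mathbb Z}e^{-\delta|m|},
\]
and consider the density
\[
p=w_I\,2^{-T}\,e^{-h_T(B',V')}\prod_{u<I}\phi(Y_u-\tfrac12x_u)\prod_{u=I}^{T}\phi(Y_u-x_u).
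\]
The factor $e^{-h_T(B',V')}$ sums to at most one over the admissible $B'^T$, since these all share the prefix $B^{I-1}=B^{T-n}$. The other factors describe fair bits and the true channel on slots $I,\ldots,T$. So the event $\{\psi_{I,n}\ne B_I\}$ has $p$-mass at most $\varepsilon^*(n)$.

Let $L=p/q$, and let $L'$ be the same ratio with the streams exchanged. Then
\[
\varepsilon^*(n)\ge\E[L;\,\psi_{I,n}\ne B_I]=\E[L';\,\psi_{I,n}\ne B'_I].
\]
The decoder sees the same prefix and the same outputs for both streams, and $B_I\ne B'_I$. It must be wrong for one of them. Adding the two expressions and applying Jensen's inequality gives
\begin{equation}\label{jensen}
\ln(2\varepsilon^*(n))\ge\ln\E\min(L,L')\ge\E\min(\ln L,\ln L').
\end{equation}

Writing $Z_u=V_u-\frac12x_u$ for $u\le t$, the ratio of densities is
\begin{align}
\ln L={}&\ln w_I-\lambda+(T-t)r-\ln\pi(B'^t\mid W)-h_T(B',V')\nonumber\\
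&+\sum_{u=t-k+1}^{t}\Big(\tfrac12\ip{x_u}{Z_u}-\tfrac18\|x_u\|^2\Big)
+\ln\frac{\phi(N)}{\phi_D(N)}+\tfrac12\ip{D}{N}-\tfrac18\|D\|^2 .\label{lnL}
\end{align}

\medskip\noindent
{\em 6) Control the first-phase noise and the final backlog.}
Define
\[
G=\max_{0\le m\le t}\sum_{u=t-m+1}^{t}\Big(-\tfrac12\ip{x_u}{Z_u}-\delta\Big),\qquad
F=\big(h_T(B',V')-\beta-\delta|I-t-1|\big)^+ .
\]
Let $G'$ and $F'$ be their counterparts with the streams exchanged. All four are nonnegative.

Under $\HH$ and given the bits, the summands in $G$ are independent Gaussians with mean $-\delta$ and variance at most $c/2$. The maximal inequality for the exponential supermartingale gives $\HH(G\ge z)\le e^{-4\delta z/c}$. Conditioning on $\mathcal A$ multiplies probabilities by at most $e^\lambda$, so
\begin{equation}\label{EG}
\E G\le\int_0^\infty\min(1,e^{\lambda-4\delta z/c})\,dz=\frac{c}{4\delta}(\lambda+1).
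\end{equation}

In slots $J,\ldots,T$ we have $V'_u=\frac12x'_u+N_u$, and $F$ is convex in $N$. Adding independent Gaussian noise along $D$ makes $N$ standard, and by Jensen's inequality this can only increase $\E F$. We may therefore replace $V'$ by $\tilde V$, where $\tilde V_u=V_u$ for $u\le t$ and $\tilde V_u$ is $\frac12x'_u$ plus fresh standard noise for all $u>t$.

The pair $(B',\tilde V)$ has exactly the law $\HH(\cdot\mid\mathcal A)$. Bound the term with the random index $I$ by the sum over all indices, and use \eqref{tail}:
\begin{equation}\label{EF}
\E F\le\sum_{i\ge1}\E\big(h_{i+n-1}(B',\tilde V)-\beta-\delta|i-t-1|\big)^+
\le\frac2\eta\sum_{m\in\mathbb Z}e^{-\eta\delta|m|}\le K .
\end{equation}
By symmetry, $G'$ and $F'$ obey the same bounds.

\medskip\noindent
{\em 7) Collect terms.}
In \eqref{lnL} we have $|I-t-1|=k+k'$ and $T-t\ge n-k$. The sum over $u$ is at least $-(c/4+\delta)k-G$. Also,
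\[
-\ln\pi(B'^t\mid W)\ge\beta+\ln\nu,\qquad h_T(B',V')\le\beta+\delta(k+k')+F ,
\]
so $\beta$ cancels. The same estimates hold for $L'$. With \eqref{pin}, they give
\begin{align*}
\min(\ln L,\ln L')\ge{}&-K-\tfrac12\ln n-\lambda+\ln\nu+(n-k)r-(\tfrac c4+3\delta)k-2\delta k'\\
&-F-F'-G-G'-\tfrac12|\ip{D}{N}|-\tfrac18\|D\|^2 .
\end{align*}
Take expectations, using \eqref{pi}, \eqref{plotkin}, \eqref{pin}, \eqref{EG} and \eqref{EF}. Since $\alpha=c/2-r$ and $\alpha-c/4-3\delta=\delta$, inequality \eqref{jensen} becomes
\[
\ln\varepsilon^*(n)\ge-\alpha n-\tfrac12\ln n+\delta\,\E k-\Big(2+\frac{c}{2\delta}\Big)\lambda-K .
\]
By \eqref{eta} and \eqref{lamk}, the terms in $\E k$ and $\lambda$ together are at least $-K$. No constant depends on $n$ or on the code, so we have proved:

\begin{theorem}\label{thm:low}
Let $0<R<C_\infty/4$. There is a constant $\kappa>0$, depending only on $E_b/N_0$, with the following property. For every $d\ge0$, every encoder without feedback that obeys the per-slot energy limit \eqref{model}, and every decoder,
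\[
\sup_{i\ge1}\Pr(\hat B_i\ne B_i\text{ at delay }d\tau)\ge\frac{\kappa}{\sqrt{d+1}}\,e^{-(d+1)\tau E_{orth}(R)} .
\]
Both the encoder and the decoder may depend on $d$.
\end{theorem}

Theorem~\ref{thm:ach}, Theorem~\ref{thm:low} and the known bound \eqref{sp} now cover every rate.

\begin{corollary}
In the model \eqref{model}, the best fixed-delay exponent and the best anytime exponent both equal $E_{orth}(R)$ for all $0<R<C_\infty$.
\end{corollary}

\subsection{High rates}

Assume $r<c<4r$. Consider a single encoder with $\varepsilon(n)\le K_0f(n)$ for all $n$. We show that its error probability is also bounded below by a multiple of $f(n)$.

Spending unused energy in an extra coordinate cannot increase $\varepsilon^*$, so assume $\|x_u\|^2=2c$ always. Put $\gamma=3(1+\rho)/2>1$ and
\[
g(m)=e^{\alpha m}\varepsilon^*(m)\le K_0m^{-\gamma}.
\]

\medskip\noindent
{\em 1) Choose the noise event.}
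Let $\QQ$ be the law of fair bits and the outputs $Y_u=sx_u+Z_u$ for $u\le n$. Let $S_j$ be the total score of the transmitted signals after $j$ slots. Under $\QQ$, it is a walk with $\mathcal N(0,2r)$ steps, independent of the bits.

Fix a constant $A_0>0$ and an integer $m_0\ge1$, to be chosen below. Let $\ell=-\frac32\ln n-A_0$, and let $\mathcal G$ be the event in \eqref{exc}. (This two-level barrier is the one used for branching random walks in \cite{Aidekon}.) For $n>\max(m_0,e^{2A_0})$ we have $\QQ(\mathcal G)\ge\kappa_1n^{-3/2}$.

\medskip\noindent
{\em 2) Count the streams that are decoded correctly.}
Let $\mathcal E_j$ be the event that $\psi_{j+1,n-j}$ errs. This decoder uses $B^j$ and slots $j+1,\ldots,n$. If no $\mathcal E_j$ with $0\le j<n-m_0$ occurs, then $Y^n$ determines the first $n-m_0$ bits recursively. That leaves $2^{m_0}$ strings for each output.

By \eqref{lr}, the density of $(B^n,Y^n)$ under $\QQ$ is $e^{S_n}\phi(Y^n)$. Since $S_n\le\ell$ on $\mathcal G$,
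\[
\QQ\Big(\mathcal G\setminus\bigcup_{j<n-m_0}\mathcal E_j\Big)\le2^{m_0}e^{\ell}=2^{m_0}e^{-A_0}n^{-3/2}.
\]

\medskip\noindent
{\em 3) Bound each error event.}
By \eqref{lr} again, $\E_\QQ[e^{\rho(S_n-S_j)};\mathcal E_j]\le g(n-j)$. The variable in this expectation depends only on the bits and the noise after slot $j$. It is therefore independent of $S_1,\ldots,S_j$.

Let $\mathcal G_j$ be the event that the upper barriers in $\mathcal G$ are respected through time $j$. Since $S_n\ge\ell-1$ on $\mathcal G$,
\[
\QQ(\mathcal G\cap\mathcal E_j)\le g(n-j)\,\E_\QQ[e^{\rho(S_j-\ell+1)};\mathcal G_j].
\]
We bound the expectation by applying Lemma~\ref{lem:three} to the first $j$ steps, with $a=0$ and $b=l+1$, and summing over integers $l\ge0$.
\begin{itemize}
\item For $j\le3n/4$, split according to $-S_j\in[l,l+1)$ and use the barrier at $0$. The result is at most $Ke^{-\rho\ell}(1+j)^{-3/2}$. This also holds trivially for $j=0$.
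\item For $j>3n/4$, split according to $\ell-S_j\in[l,l+1)$. The last quarter of the $j$ steps lies after time $n/2$, where the barrier is $\ell$. The result is at most $Kn^{-3/2}$.
\end{itemize}

\medskip\noindent
{\em 4) Collect terms.}
Multiplying by $n^{3/2}$, the three steps give
\[
\kappa_1\le2^{m_0}e^{-A_0}+K\sum_{m>m_0}g(m)+Ke^{\rho A_0}\sum_{0\le j\le3n/4}\frac{n^{\gamma}g(n-j)}{(1+j)^{3/2}} .
\]
Choose $m_0$ so that the second term is at most $\kappa_1/4$. Then choose $A_0$ so that the first is at most $\kappa_1/4$. In the last sum, $n^\gamma g(n-j)\le4^\gamma K_0$. So we can choose $j_0$ such that the terms with $j>j_0$ contribute at most $\kappa_1/4$. These choices depend only on $c$ and $K_0$.

For $j\le j_0$, monotonicity of $\varepsilon^*$ gives $g(n-j)\le e^{\alpha j_0}g(n-j_0)$. Hence $n^\gamma g(n-j_0)$ is bounded below by a positive constant for all large $n$. Monotonicity also covers the finitely many remaining delays.

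\begin{theorem}\label{thm:high}
Let $C_\infty/4<R<C_\infty$. For each $K_0>0$ there is a $\kappa_0>0$, depending only on $K_0$ and $E_b/N_0$, with the following property. If a single encoder obeying \eqref{model} achieves $\varepsilon(n)\le K_0f(n)$ for all $n$, then $\varepsilon(n)\ge\kappa_0f(n)$ for all $n$. In particular, no such encoder achieves $\varepsilon(n)=o(f(n))$.
\end{theorem}

\section{Interpretations and extensions}

\subsection{The value of knowing the deadline}

Let $R<C_\infty/4$, and let $d^*(\epsilon)$ be the least delay, in slots, at which some code in the model \eqref{model} gives every bit an error probability of at most $\epsilon$. Inverting Theorems~\ref{thm:ach} and~\ref{thm:low} gives
\[
d^*(\epsilon)=\frac{\ln(1/\epsilon)-\frac12\ln\ln(1/\epsilon)}{E_b/(2N_0)-\ln2}+O(1)\qquad(\epsilon\to0).
\]
Repeated pulse position modulation attains this without knowing $\epsilon$. At these rates, tuning the encoder to the receiver's target saves only a bounded number of slots, however small the target is.

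\subsection{Randomized encoders}

The converses also hold if the encoder uses a random seed that is independent of the bits and the noise, provided \eqref{model} holds for every value of the seed. Reveal the seed to the decoder, include it in $W$ and in the conditioning that defines $h_m$, and take all densities relative to its law. Every step is then unchanged, with error probabilities averaged over the seed.

\section{Conclusions and open problems}

Without feedback and under a per-slot energy limit, the delay exponent of the infinite bandwidth AWGN channel is $E_{orth}(R)$ at every rate below capacity. Below $C_\infty/4$, repeated pulse position modulation is within a constant factor of the best code at every delay. Above $C_\infty/4$, no anytime code has an error probability of smaller order.

Three questions remain. At $R=C_\infty/4$ we know the exponent, but we do not claim that the prefactor in \eqref{f} is optimal. Above that rate, Theorem~\ref{thm:high} uses reliability at all delays, so a fixed-delay code might have a better prefactor. Finally, our converses use the hard energy limit in each slot, and they do not cover a constraint on long-run average power.

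\end{document}
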